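# Tighter Confidence Sets Can Hurt: Stochastic Linear Bandits with Locally Maximised Upper Confidence Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for upper confidence bound (UCB) algorithms assume that the UCB is maximised globally, but on continuous action sets it is usually maximised by local search. We ask whether a tighter confidence sequence still gives a better algorithm in this case. For the martingale mixture algorithms of Flynn et al. (2023), the order is reversed. On smooth, strongly convex action sets, the looser algorithm, AMM-UCB, has regret $\tilde O(d\sqrt T)$ whichever local maximisers it plays. The tighter algorithm, CMM-UCB, can have linear regret on a planar ellipse when it is run with warm-started gradient ascent. If a fraction $\eta$ of the gap between the two UCBs is kept, the worst-case regret in the plane is $\min\{T,\sqrt T/\eta\}$ up to logarithmic factors. Finally, we show that one extra test makes local search reliable on $\ell_p$ balls with $p>2$, where approximating the maximum of the UCB is NP-hard. For fixed $p$, this gives a polynomial-time UCB algorithm whose regret bound is $p$ times the bound for exact maximisation.

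## 1 Introduction

In a stochastic linear bandit, a learner repeatedly selects an action $a_t\in\mathbb R^d$ and observes a noisy reward with mean $a_t^\top\theta^*$, where $\theta^*$ is unknown. An optimistic learner maintains a confidence set for $\theta^*$ and plays the action whose largest plausible reward, its UCB, is highest. The regret is then bounded by the sum of the confidence widths at the played actions. This has motivated a search for ever smaller confidence sets.

Flynn, Reeb, Kandemir and Peters (2023) use martingale mixtures to construct a confidence set that is the intersection of an ellipsoid and a ball. Their CMM-UCB algorithm uses this set exactly, and their AMM-UCB algorithm uses one ellipsoid that contains it. Their regret bounds are for global maximisers of the UCB. Since global maximisation is NP-hard in general, their implementations use gradient-based local search. A local maximiser need not be optimistic, so the usual link between widths and regret is lost. This raises a question: *does tightening the confidence set still help when the UCB is only maximised locally?*

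In this work, we show that it can hurt, and we determine by how much. We study the UCB obtained by blending the two algorithms, with weight $\eta$ on AMM-UCB. Every blend is valid, and it becomes tighter as $\eta$ decreases. Table 1 summarises Theorems 6.2 and 6.3.

| UCB | Global maximisers | Worst local maximisers |
|---|---|---|
| AMM-UCB ($\eta=1$, loosest) | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ |
| Blend ($0<\eta<1$) | $\tilde O(\sqrt T)$ | $\tilde\Theta(\min\{T,\sqrt T/\eta\})$ |
| CMM-UCB ($\eta=0$, tightest) | $\tilde O(\sqrt T)$ | $\tilde\Theta(T)$ |

*Table 1: Worst-case regret on smooth, strongly convex planar action sets. The $\sqrt T$ upper bounds hold in dimension $d$ with an extra factor of $d$.*

The reason is the shape of the confidence set. An ellipsoid that is long in an unexplored direction gives the UCB positive curvature, which pushes local search into that direction. Intersecting the ellipsoid with a ball creates corners. A corner makes the UCB locally linear, and this hides the uncertainty behind it.

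We also give a test for local maximisers of the ellipsoidal UCB that costs one linear maximisation. Points that pass it are nearly optimistic on a larger class of action sets, including arbitrarily changing linear images of $\ell_p$ balls (Theorem 6.5).

## 2 Related Work

The analyses of OFUL (Abbasi-Yadkori et al., 2011), CMM-UCB and AMM-UCB require global maximisers. Kim et al. (2025) allow inexact maximisation in Bayesian optimisation, and obtain sublinear regret when the approximation ratios tend to one quickly enough. Zhang et al. (2025) maximise ellipsoidal UCBs efficiently over centred ellipsoids. They also show that a fixed approximation ratio can cause linear regret, and that some fixed ratio is NP-hard to achieve on $\ell_p$ balls with $p>2$. They conclude that optimistic algorithms cannot be implemented efficiently on these sets. Our guarantees assume no approximation ratio, and Theorem 6.5 bypasses this obstacle.

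Thompson sampling needs only linear maximisation, but its general bound is $\tilde O(d^{3/2}\sqrt T)$ (Agrawal and Goyal, 2013). Abeille et al. (2025) improve this to $\tilde O(d\sqrt T)$ on a fixed smooth, strongly convex set. Our roundness assumption is modelled on theirs. Relating regret on curved sets to the smallest eigenvalue of the design matrix is an established idea (Rusmevichientong and Tsitsiklis, 2010; Banerjee et al., 2023; Güçlü et al., 2026). Ben Yahmed et al. (2026) use curvature to study whether LinUCB needs valid confidence sets. What we add is that local optimality alone forces this eigenvalue to grow.

Second-order conditions have been used to compare local and global maxima in other problems, such as trust-region problems (Martínez, 1994) and low-rank semidefinite programs (Mei et al., 2017). Dong et al. (2021) find local maxima of nonlinear rewards without using optimism. Our lower bound resembles the incomplete learning of greedy control rules (Lai and Robbins, 1982; den Boer and Zwart, 2014), but here it occurs with a valid UCB.

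## 3 Problem Statement and Background

In round $t$, the learner sees an action set $\mathcal A_t\subset\mathbb R^d$, where $d\ge2$. The set may depend on the past. The learner plays $a_t\in\mathcal A_t$ and observes $r_t=a_t^\top\theta^*+\epsilon_t$. Throughout, the noise is conditionally $\sigma$-sub-Gaussian, $\|\theta^*\|\le B$, and all actions satisfy $\|a\|\le L$. Unmarked norms are Euclidean or spectral. The regret is
$$\Delta(a_t)=\max_{a\in\mathcal A_t}(a-a_t)^\top\theta^*,\qquad \Delta_{1:T}=\sum_{t=1}^T\Delta(a_t).$$

**Confidence Sequences.** Fix $\alpha>0$ and $\delta\in(0,1/2]$. Let $\Phi_t$ have rows $a_1^\top,\dots,a_t^\top$, let $\mathbf r_t$ be the reward vector, and put
$$V_t=\alpha I+\Phi_t^\top\Phi_t,\qquad \hat\theta_t=V_t^{-1}\Phi_t^\top\mathbf r_t,\qquad w_t=\|a_t\|_{V_{t-1}^{-1}},$$
$$\gamma_t=\ln\det(V_t/\alpha)=\sum_{s\le t}\ln(1+w_s^2)\le d\ln\Big(1+\frac{tL^2}{\alpha d}\Big).$$
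For the mixture distributions $\mathcal N(0,(\sigma^2/\alpha)\Phi_t\Phi_t^\top)$, the confidence sets of CMM-UCB and AMM-UCB are
$$\Theta_t=\Big\{\theta:\ \|\theta\|\le B,\ \ \|\Phi_t\theta-\mathbf r_t\|^2\le\min_{\theta'}\big(\|\Phi_t\theta'-\mathbf r_t\|^2+\alpha\|\theta'\|^2\big)+\sigma^2\big(\gamma_t+2\ln\tfrac1\delta\big)\Big\},$$
$$E_t=\{\theta:\|\theta-\hat\theta_t\|_{V_t}\le R_t\},\qquad R_t^2=\sigma^2\big(\gamma_t+2\ln\tfrac1\delta\big)+\alpha B^2 .$$
We use two published results.

- **(F1)** $\Theta_t\subseteq E_t$, and with probability at least $1-\delta$, $\theta^*\in\Theta_t$ for all $t\ge0$ (Flynn et al., 2023, Cor. 5.2, Lemma C.1 and App. C.2).
- **(F2)** Let $v_1,v_2,\dots$ be predictable vectors and $W_t=I+\sum_{i\le t}v_iv_i^\top$. With probability at least $1-\delta'$, $\|\sum_{i\le t}v_i\epsilon_i\|^2_{W_t^{-1}}\le\sigma^2(\ln\det W_t+2\ln(1/\delta'))$ for all $t$ (Abbasi-Yadkori et al., 2011, Thm. 1).

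**Action Sets.** A compact convex set $\mathcal A$ with the origin in its interior has gauge $N(a)=\inf\{\lambda>0:a\in\lambda\mathcal A\}$. We call $\mathcal A$ *smooth* if $N$ is $C^2$ away from the origin. A smooth set is *$\kappa$-round* with respect to a matrix $M\succ0$ if
$$M\preceq\nabla^2(N^2/2)\preceq\kappa M .$$
It is *$\kappa$-regular* if
$$b^\top\nabla^2N(x)\,b\le2\kappa\big(1-\nabla N(x)^\top b\big)\qquad\text{whenever }N(x)=1\text{ and }b\in\mathcal A .$$
Every centred ellipsoid is $1$-round. The set with $N(a)^2=\|a\|_2^2+\|a\|_4^2$ is $4$-round, and on it the first UCB already has $2^d$ isolated maximisers.

**Lemma 3.1.** *Every $\kappa$-round set is $\kappa$-regular. For $2\le p<\infty$, every invertible linear image of the $\ell_p$ ball is $(p-1)$-regular.*

A proof is given in App. A.1.

## 4 UCB Algorithms with Local Search

For $\eta\in[0,1]$, define
$$U^\eta_t(a)=(1-\eta)\max_{\theta\in\Theta_t}a^\top\theta+\eta\big(a^\top\hat\theta_t+R_t\|a\|_{V_t^{-1}}\big).$$
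This is the UCB of the set $(1-\eta)\Theta_t+\eta E_t$. These sets increase with $\eta$, from $\Theta_t$ to $E_t$.

> **Algorithm 1: Local LinUCB with parameter $\eta$**
>
> For $t=0,1,2,\dots$
> 1. Construct $U_t^\eta$ and observe $\mathcal A_{t+1}$.
> 2. Play any local maximiser $a_{t+1}$ of $U^\eta_t$ on $\mathcal A_{t+1}$.
> 3. Observe $r_{t+1}$.

If $\Theta_t$ is empty, the action is arbitrary. With global maximisers, the usual optimism argument gives $\Delta(a_t)\le2R_{t-1}w_t$ for every $\eta$, and hence regret $O(d\sqrt T\ln T)$ (Flynn et al., 2023, Thms. 7.5 and 7.6).

## 5 Guarantees for Local Maximisers

We first derive optimality conditions for every blend with $\eta>0$. We then specialise them to AMM-UCB.

### 5.1 General Optimality Conditions

Fix a round and drop its index. For $x\ne0$, write
$$u=U^\eta(x),\qquad w=\|x\|_{V^{-1}},\qquad z=\frac{RV^{-1}x}{w},\qquad Q=V^{-1}-\frac{zz^\top}{R^2}.$$
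The points $\hat\theta\pm z$ are the most optimistic and the most pessimistic parameters for $x$ in $E$. We have $Q\succeq0$ and $Qx=0$. The matrix $Q$ describes the uncertainty that would remain if $x^\top\theta^*$ were known.

**Lemma 5.1.** *Let $\mathcal A$ be smooth, $\Theta\neq\emptyset$ and $\eta>0$. If $x$ is a local maximiser of $U^\eta$ on $\mathcal A$, then $N(x)=1$, $u\ge0$, and*
$$u\nabla N(x)\in E,\qquad \eta RQ\preceq uw\,\nabla^2N(x).$$
*If $\eta=1$, then $u\nabla N(x)=\hat\theta+z$.*

The proof is in App. A.2. The matrix inequality says that a small width at a local maximiser makes $E$ thin in all directions except possibly $z$. It weakens as $\eta\to0$.

### 5.2 The Reflection Test

Let $\eta=1$. Local search can still stop at the wrong end of an ellipsoid that is long in the direction $z$. We therefore inspect the other end. A point $x$ passes the *reflection test* if
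$$\max_{b\in\mathcal A}\,b^\top(\hat\theta-z)\le u .$$
If the test fails, the maximising $b$ has $U^1(b)>u$, and the search can continue from $b$.

To allow for finite accuracy, call $x$ *$\xi$-certified* if $N(x)=1$, $u\ge0$, and for all $b\in\mathcal A$,
$$b^\top(\hat\theta+z)\le u\nabla N(x)^\top b+\xi,\tag{C1}$$
$$R^2\,b^\top Qb\le Rwu\;b^\top\nabla^2N(x)\,b+\xi^2,\tag{C2}$$
$$b^\top(\hat\theta-z)\le u+\xi.\tag{C3}$$
By Lemma 5.1, a local maximiser that passes the reflection test is $0$-certified.

**Theorem 5.2 (Local-to-Global Bound).** *If $\mathcal A$ is $\kappa$-regular and $x$ is $\xi$-certified, then*
$$\max_{b\in\mathcal A}U^1(b)\le U^1(x)+2\kappa R\|x\|_{V^{-1}}+2\xi .$$

*Proof.* Fix $b\in\mathcal A$, and put
$$\tau=z^\top b,\qquad D=u\big(1-\nabla N(x)^\top b\big)\ge0,\qquad A=u+\xi-\hat\theta^\top b .$$
Condition (C1) gives $A\ge D+\tau$, and (C3) gives $A\ge-\tau$. Hence $A\ge|\tau|$ and $A\ge D/2$. By (C2) and regularity,
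$$R^2\|b\|^2_{V^{-1}}=\tau^2+R^2b^\top Qb\le A^2+4\kappa RwA+\xi^2\le(A+2\kappa Rw+\xi)^2 .$$
Therefore $U^1(b)=u+\xi-A+R\|b\|_{V^{-1}}\le u+2\kappa Rw+2\xi$. ∎

The error is a multiple of the width at the returned point, and a bandit algorithm can afford such errors. When $\hat\theta=0$, the theorem gives only a constant-factor approximation, which is consistent with the hardness result of Zhang et al. (2025).

**Proposition 5.3.** *Fix $p\in[2,\infty)$. Let $\mathcal A$ be the image of the $\ell_p$ ball under a given invertible matrix, let $H\ge\max_{\mathcal A}U^1$, and let $0<\xi\le H$. A $\xi$-certified point can be found in $\mathrm{poly}(d,H/\xi)$ ascent steps. Each step uses two closed-form linear maximisations and one $d\times d$ eigenvector computation.*

The procedure is given in App. A.3.

## 6 Regret Bounds

We first bound the regret of arbitrary local maximisers, and then show that the dependence on $\eta$ is sharp. Finally, we bound the regret of certified points.

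### 6.1 Upper Bounds for Arbitrary Local Maximisers

**Assumption 6.1 (Round action sets).** There is a fixed $M\succ0$ such that every $\mathcal A_t$ is $\kappa$-round with respect to $M$.

The algorithm does not need to know $M$ or $\kappa$.

**Theorem 6.2.** *Suppose that Assumption 6.1 holds and $\eta\in(0,1]$. Let $G_t=\ln(e+2\kappa L^2t/\alpha)$. With probability at least $1-\delta$, for all $t$ with $t\ge\max\{\alpha\|M\|,5\gamma_t\}$, Algorithm 1 satisfies*
$$\Delta(a_{t+1})\le\frac{1344\,\kappa^{5/2}R_t^2\,G_t^{3/2}}{\eta\,\sigma\sqrt t}.$$
*On the same event, for all $T$,*
$$\Delta_{1:T}\le2LB\big(1+\alpha\|M\|+5\gamma_T\big)+\frac{2688\,\kappa^{5/2}R_T^2\,G_T^{3/2}\sqrt T}{\eta\,\sigma}=\tilde O\Big(\frac{d\sqrt T}{\eta}\Big).$$

*Proof sketch.* The regret is controlled by the longest axis of $E_t$. If $Q$ retains much of this axis, Lemma 5.1 forces the played action to have a large width, which cannot happen often. Otherwise, the observation shortens the longest axis. A second use of Lemma 5.1 shows that it does so by a definite amount. The full proof is in App. B.1. ∎

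For constant $\eta$, the rate matches the $\Omega(d\sqrt T)$ lower bound for the Euclidean ball (Rusmevichientong and Tsitsiklis, 2010) up to logarithmic factors.

### 6.2 Lower Bounds

**Theorem 6.3.** *Let $T$ exceed an absolute constant, and put $m=\ln T$. Let $\sigma=\alpha=1$, $\delta\in[1/T,1/2]$ and $0\le\eta\le m^{-2}$. Consider the planar instance with*
$$B=m^2,\qquad\theta^*=(B/2,0),\qquad L=\min\Big\{1,\frac1{\eta m\sqrt T}\Big\},\qquad\mathcal A_t=\{x:x_1^2+m^2x_2^2\le L^2\},$$
*and any conditionally $1$-sub-Gaussian noise.*

*(a) There is a choice of local maximisers in Algorithm 1 for which, with probability at least $1-\delta-2/T$,*
$$\Delta_{1:T}\ge\frac12\min\Big\{T,\ \frac{\sqrt T}{\eta\ln T}\Big\}.$$

*(b) Let $\eta=0$. Suppose that the first two actions are global maximisers. Suppose that each later action is the limit of projected gradient ascent on the UCB, started at the previous action, with any constant step size. With the same probability, all these limits are strict local maximisers and $\Delta_{1:T}\ge T/2$.*

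*Proof sketch.* The actions are nearly parallel, so $\Theta_t$ is a thin neighbourhood of a chord of the disc of radius $B$. The search follows a corner at one end of this chord. The corner converges at rate $t^{-1/2}$, so the information collected along the chord grows only logarithmically. This is too slow to exclude the corner. The full proof is in App. C.1. ∎

Part (b) uses the default mixtures and regularisation of Flynn et al. (2023), and it covers standard Gaussian noise. Its instance depends on $T$ only through $\ln T$, and its mean rewards are at most $\ln^2T$.

These instances satisfy Assumption 6.1 with $\kappa=1$ and $\|M\|=m^2/L^2$, and $1/L\le\sqrt T$. Theorem 6.2 therefore matches part (a) up to powers of $\ln T$. It also shows that AMM-UCB has regret $\tilde O(\sqrt T)$ on the same instances, for every choice of local maximisers. For $\eta>m^{-2}$, the entry in Table 1 follows from Theorem 6.2 and the minimax lower bound.

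Neither smoothness nor the common matrix $M$ can be dropped from Theorem 6.2.

**Proposition 6.4.** *Algorithm 1 with $\eta=1$ can have regret $\Omega(T)$, with probability at least $1/2$, (a) on a fixed square, and (b) on an adaptively chosen sequence of centred ellipses.*

The instances are given in App. C.2.

### 6.3 Upper Bounds with the Reflection Test

The reflection test removes the need for a common matrix, and it allows the curvature of the action sets to vanish.

**Theorem 6.5.** *Suppose that every $\mathcal A_t$ is $\kappa$-regular and every $a_t$ is $\xi$-certified for $U^1_{t-1}$. With probability at least $1-\delta$, for all $T$,*
$$\Delta_{1:T}\le(1+\kappa)\sum_{t=1}^T\min\{2LB,\ 2R_{t-1}w_t\}+2\xi T=O\big((1+\kappa)\,d\sqrt T\ln T\big)+2\xi T .$$

The proof is in App. B.2, and it applies equally to the OFUL ellipsoid. The sum is the usual regret bound for exact maximisation. For linear images of the $\ell_p$ ball, $1+\kappa=p$. On the event in (F1) we can take $H=L(B+2R_t/\sqrt\alpha)$ in Proposition 5.3. With $\xi=1/T$, we obtain regret $O(p\,d\sqrt T\ln T)$ with polynomially many steps for each fixed $p$, even if an adversary changes the linear map in every round.

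## 7 Conclusion

Under local search, the curvature of a confidence set matters as well as its size. On round action sets, AMM-UCB has near-optimal regret with arbitrary local maximisers, whereas CMM-UCB can have linear regret. The blend with $\eta=1/2$ keeps half of the improvement in the UCB and costs only a factor of two in Theorem 6.2.

Our results are limited to rewards that are linear in the action. The lower bound is sharp in $T$ and $\eta$ up to logarithms, but we have not determined the joint dependence on $d$ and $\eta$. It also does not cover random restarts. Whether a few restarts give CMM-UCB regret $\tilde O(d\sqrt T)$ remains open.

## A Properties of Local Maximisers

### A.1 Proof of Lemma 3.1

Let $N(x)=1$, $b\in\mathcal A$ and $\chi=\nabla N(x)^\top b$. Suppose that $\mathcal A$ is $\kappa$-round, and put $F=N^2/2$. Then $\nabla F(x)=\nabla N(x)$ and $\nabla^2N(x)\preceq\nabla^2F(x)\preceq\kappa M$. Strong convexity of $F$ and $F(b)\le F(x)$ give
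$$\tfrac12\|b-x\|_M^2\le1-\chi.\tag{1}$$
By homogeneity, $\nabla^2N(x)x=0$. Hence $b^\top\nabla^2N(x)b\le\kappa\|b-x\|_M^2\le2\kappa(1-\chi)$.

Regularity is invariant under invertible linear maps. For $N=\|\cdot\|_p$, Hölder's inequality gives
$$b^\top\nabla^2N(x)b=(p-1)\Big(\sum_i|x_i|^{p-2}b_i^2-\chi^2\Big)\le(p-1)(1-\chi^2)\le2(p-1)(1-\chi).\qquad∎$$

### A.2 Proof of Lemma 5.1

Let $\theta^c$ maximise $x^\top\theta$ over $\Theta$, and define
$$\tilde U(y)=(1-\eta)\,y^\top\theta^c+\eta\big(y^\top\hat\theta+R\|y\|_{V^{-1}}\big).$$
We have $\tilde U\le U^\eta$, with equality at $x$. So $x$ is a local maximiser of $\tilde U$.

A convex function is constant near an interior local maximiser. Since $d\ge2$, the function $\|\cdot\|_{V^{-1}}$ is not affine on any open set. Hence $N(x)=1$. Comparing $x$ with $\lambda x$ for $\lambda$ slightly below one gives $u\ge0$.

For $y$ near $x$, comparing $x$ with $y/N(y)$ gives $\tilde U(y)\le uN(y)$, with equality at $x$. The first- and second-order conditions for $\tilde U-uN$ are
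$$(1-\eta)\theta^c+\eta(\hat\theta+z)=u\nabla N(x),\qquad\eta RQ/w\preceq u\nabla^2N(x).$$
The left-hand side of the first equation is a convex combination of points of $E$. ∎

### A.3 Proof of Proposition 5.3

Change coordinates so that $N=\|\cdot\|_p$, and rescale the UCB so that $H=1$. Then $\mathcal A$ contains the Euclidean unit ball, and $\|b\|^2\le d$ on $\mathcal A$. By symmetry, $R\|b\|_{V^{-1}}=\frac12(U^1(b)+U^1(-b))\le1$ on $\mathcal A$.

Put $\nu=\min\{1,p-2\}$ if $p>2$, and $\nu=1$ if $p=2$. On $\{1/2\le N\le3/2\}$, the Hessian
$$\nabla^2N(y)=(p-1)\big(N^{1-p}\,\mathrm{diag}(|y_i|^{p-2})-N^{-1}\nabla N\nabla N^\top\big)$$
is bounded and $\nu$-Hölder, with constants polynomial in $d$. So there is $K=\mathrm{poly}(d)\ge1$ such that, for $N(x)=1$, $v\in\mathcal A$ and $0\le\tau\le1/2$,
$$n_v:=v^\top\nabla^2N(x)v\le K,\qquad N(x+\tau v)\le1+\tau\nabla N(x)^\top v+\tfrac{\tau^2}2(n_v+K\tau^\nu).$$

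Start from a boundary point with $u\ge0$; one of any pair $\pm x$ has this property. At the current point, put $\Gamma=U^1-uN$. If $\Gamma(y)>0$ and $N(y)\le2$, then moving to $y/N(y)$ increases $u$ by at least $\Gamma(y)/2$. There are three moves.

1. If (C3) fails at $b$, then $\Gamma(b)>\xi$.
2. If (C1) fails at $b$, convexity of $U^1$ gives $\Gamma(x+\tau b)\ge\tau\xi-K\tau^2$. This equals $\xi^2/(4K)$ at $\tau=\xi/(2K)$.
3. Suppose that $R^2Q-Rwu\nabla^2N(x)$ has a unit eigenvector $v$ with eigenvalue above $\xi^2/d$. Put $q^2=R^2v^\top Qv\le1$. Then $R^2\|x\pm\tau v\|_{V^{-1}}^2=(Rw\pm\tau z^\top v)^2+\tau^2q^2$. By the triangle inequality in the plane, the average of $R\|x\pm\tau v\|_{V^{-1}}$ over the two signs is at least
$$\sqrt{R^2w^2+\tau^2q^2}\ge Rw+\frac{\tau^2q^2}{2Rw+\tau}.$$
So, for one of the signs,
$$\Gamma(x\pm\tau v)\ge\frac{\tau^2\big(q^2-(Rw+\tau/2)\,u\,(n_v+K\tau^\nu)\big)}{2Rw+\tau}\ge\frac{\tau^2(\xi^2/d-2K\tau^\nu)}{2Rw+\tau}.$$
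With $\tau^\nu=\xi^2/(4Kd)$, this is at least $\tau^2\xi^2/(6d)$.

Each move increases $u\in[0,1]$ by an inverse polynomial amount. When no move applies, (C1)–(C3) hold. ∎

## B Cumulative Regret Bounds

Throughout this appendix we work on the event in (F1).

### B.1 Proof of Theorem 6.2

Replace $a$ by $M^{1/2}a$, $\theta$ by $M^{-1/2}\theta$, and $V_t$ by $M^{1/2}V_tM^{1/2}$. This preserves the rewards, the UCB values, and $w_t$, $\gamma_t$ and $R_t$. The action sets become $\kappa$-round with respect to $I$, so $\|x\|\le N(x)\le\sqrt\kappa\|x\|$. Also, $V_0=\alpha M$.

Put $\mu_t=\|V_t^{-1}\|$, and let $D_t=2R_t\sqrt{\mu_t}$ be the diameter of $E_t$. The original action sets contain $\{\|a\|_M\le\kappa^{-1/2}\}$ and lie in the ball of radius $L$. Hence $\mu_0\le\kappa L^2/\alpha$. We first prove two lemmas.

**Lemma B.1.** *For $V\succ0$ and $x\ne0$, with $w$ and $Q$ as in Section 5.1,*
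$$(V+xx^\top)^{-1}=\frac{V^{-1}+w^2Q}{1+w^2},\qquad w^2\|Q\|\ge\frac{\|x\|^2\,\|V^{-1}\|}{\|V\|}.$$

*Proof.* The identity is the Sherman–Morrison formula. For the inequality, take a plane that contains $x$ and a top eigenvector of $V^{-1}$. Let $x/\|x\|$ and $v$ be an orthonormal basis of this plane. The restriction of the quadratic form $V^{-1}$ to the plane has determinant $w^2\,v^\top Qv/\|x\|^2$. One of its eigenvalues is $\|V^{-1}\|$, and the other is at least $1/\|V\|$. ∎

**Lemma B.2.** *$\Delta(a_{t+1})\le4\sqrt\kappa\,g_t$, where $g_t=D_t^2/(\|\theta^*\|+D_t)$.*

*Proof.* We may assume that $\theta^*\ne0$. Write $x=a_{t+1}$ and $\Delta=\Delta(x)$, and let $x^*$ be the optimal action. By Lemma 5.1, $x$ is optimal for the parameter $u\nabla N(x)\in E_t$. Hence
$$\Delta\le D_t\|x^*-x\|\le2D_t .$$
We have $\theta^*=u^*\nabla N(x^*)$, where $u^*=x^{*\top}\theta^*\ge\|\theta^*\|/\sqrt\kappa$. Inequality (1) at $x^*$ gives $\Delta\ge u^*\|x^*-x\|^2/2$. Thus $\Delta\le2D_t^2/u^*$, and so $\Delta\|\theta^*\|\le2\sqrt\kappa D_t^2$. Adding $\Delta D_t\le2D_t^2$ proves the claim. ∎

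*Proof of Theorem 6.2.* Fix $t\ge\max\{\alpha\|M\|,5\gamma_t\}$. Then $\|V_s\|\le2t$ for $s\le t$. Since $R_0\ge\sigma$ and $\gamma_t\le tL^2/\alpha$,
$$\ln(\mu_0/\mu_t)\le G_t,\qquad\ln(R_t^2/R_0^2)\le\ln(1+\gamma_t)\le G_t.\tag{2}$$

For $s\le t$, let $u_s$ and $Q_s$ be the quantities of Section 5.1 at $x=a_s$. Lemma 5.1 gives
$$u_s\le\|\theta^*\|+D_{s-1},\qquad\|Q_s\|\le\frac{\kappa u_sw_s}{\eta R_{s-1}}.$$
The ratio $\mu/(\|\theta^*\|+2R\sqrt\mu)$ increases with $\mu$ and decreases with $R$. As $\mu_{s-1}\ge\mu_t$ and $R_{s-1}\le R_t$, we get $u_s\le4R_t^2\mu_{s-1}/g_t$. Therefore
$$\frac{\|Q_s\|}{\mu_{s-1}}\le\frac{k\sigma w_s}{R_{s-1}}\le kw_s,\qquad\text{where }k=\frac{4\kappa R_t^2}{\eta\sigma g_t}.\tag{3}$$
We divide the rounds $s\le t$ into three types.

*Type I: $w_s>1$.* There are at most $\gamma_t/\ln2\le t/3$ such rounds.

*Type II: $w_s\le1$ and $\|Q_s\|>\mu_{s-1}/2$.* By (3), $\sigma w_s>R_{s-1}/(2k)$ and $k>1/2$. Hence
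$$R_s^2\ge R_{s-1}^2+\frac{\sigma^2w_s^2}2\ge R_{s-1}^2\Big(1+\frac1{8k^2}\Big)\ge R_{s-1}^2\,e^{1/(16k^2)} .$$
By (2), there are at most $16k^2G_t$ such rounds.

*Type III: $w_s\le1$ and $\|Q_s\|\le\mu_{s-1}/2$.* The identity in Lemma B.1 gives
$$\mu_s\le\mu_{s-1}\frac{1+w_s^2/2}{1+w_s^2}\le\mu_{s-1}e^{-w_s^2/4}.$$
The inequality in Lemma B.1, together with (3) and $\|a_s\|^2\ge1/\kappa$, gives $kw_s^3\ge1/(2\kappa t)$. By (2), there are at most $4G_t(2\kappa tk)^{2/3}$ such rounds.

One of Types II and III contains at least $t/3$ rounds. In either case, $1/k\le84\kappa G_t^{3/2}/\sqrt t$. The definition of $k$ and Lemma B.2 now give the per-round bound. For the cumulative bound, use $\Delta(a_{t+1})\le2LB$ in the remaining rounds, and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. ∎

### B.2 Proof of Theorem 6.5

The optimal mean reward in round $t$ is at most $\max_{\mathcal A_t}U^1_{t-1}$. Also, $a_t^\top\theta^*\ge U^1_{t-1}(a_t)-2R_{t-1}w_t$. Theorem 5.2 therefore gives $\Delta(a_t)\le2(1+\kappa)R_{t-1}w_t+2\xi$. Combining this with $\Delta(a_t)\le2LB$ proves the inequality. The rate follows from
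$$\sum_{t\le T}\min\{1,w_t\}\le\sqrt{T\gamma_T/\ln2},$$
which holds by Cauchy–Schwarz and $\min\{1,w^2\}\le\log_2(1+w^2)$. ∎

## C Regret Lower Bounds

In this appendix, $O(\cdot)$ hides absolute constants, and $o(1)$ is bounded by a function of $T$ alone that tends to zero.

### C.1 Proof of Theorem 6.3

**Coordinates.** Put $\rho=m^{-2}$, $h=L^2$ and $\vartheta=\theta/B$. After $t$ rounds, the scaled time is $s=th$. The choice of $L$ gives
$$Th\ge m^2,\qquad\eta\sqrt s\le1/m\quad\text{for }t\le T .$$
The boundary point of the action set with outward normal $(1,y)$ is
$$x(y)=\frac{L\,(1,\rho y)}{\sqrt{1+\rho y^2}}.$$
Its derivative $x'(y)$ is a positive multiple of $(-y,1)$.

Let $\vartheta(y)=(1,y)/\sqrt{1+y^2}$. Let $y_\infty=\sqrt3+O(\rho)$ solve $(1+\rho y^2)/\sqrt{1+y^2}=1/2$, and define
$$P(\vartheta)=\vartheta_1-\tfrac12+\rho y_\infty\vartheta_2,\qquad\text{so that }P(\vartheta(y_\infty))=0.$$

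All actions below have the form $a_i=\pm x(y_i)=b_i(1,\rho y_i)$. Put
$$\beta_i=y_\infty-y_i,\qquad S_j=\sum_{i\le t}b_i^2\beta_i^j,\qquad Z_j=B^{-1}\sum_{i\le t}b_i\beta_i^j\epsilon_i .$$
We have $a_i^\top(\theta-\theta^*)=Bb_i(P-\rho\beta_i\vartheta_2)$. Subtract $\sum_i\epsilon_i^2$ from both sides of the data constraint in $\Theta_t$ and divide by $B^2$. This gives $\Theta_t/B=\{\|\vartheta\|\le1,\ q(\vartheta)\le\bar q\}$, where
$$q(\vartheta)=S_0P^2-2\rho S_1P\vartheta_2+\rho^2S_2\vartheta_2^2-2Z_0P+2\rho Z_1\vartheta_2,$$
$$\bar q=\min_{\vartheta\in\mathbb R^2}\big(q(\vartheta)+\|\vartheta\|^2\big)+O(m^{-3}).$$

The weights $b_i$ and $b_i\beta_i$ are fixed linear functions of $a_i$. By (F2), with probability at least $1-2/T$,
$$B^2Z_j^2\le(1+S_{2j})\big(\ln(1+S_{2j})+2m\big)\qquad\text{for }j=0,1\text{ and all }t.\tag{4}$$
We work on this event and the event in (F1).

**The reference trajectory.** The function $\psi(\beta)=(1+(\sqrt3-\beta)^2)^{-1/2}-\frac12$ increases from $0$ to $1/2$ on $[0,\sqrt3]$. Define $f$ by
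$$\psi(f(s))=\frac1{2\sqrt{1+s}}.$$
Then $f$ is strictly decreasing, $f(0)=\sqrt3$, $f(1)<1.2$, and $f(s)\sim4/\sqrt{3s}$ as $s\to\infty$. So there are absolute constants $c_0>0$ and $s_*\ge2$ such that
$$\sum_{j=0}^{t-1}f(j)-tf(t-1)\ge2c_0\sqrt t\quad(t\ge2),\qquad\int_2^sf-sf(s)\ge2c_0\sqrt s\quad(s\ge s_*).\tag{5}$$
Fix an absolute constant $C_0\ge\max\{4\sqrt{1+s_*},\ 2\sup_sf(s)\sqrt{1+s}\}$.

**Lemma C.1.** *Suppose that $t\le T$, $s=th\ge1$, and $|\beta_i|\le C_0(1+(i-1)h)^{-1/2}$ for all $i\le t$.*

*(i) There is a point $\vartheta^c=\vartheta(y^c)$ with $q(\vartheta^c)=\bar q$ and $y_\infty-y^c=(1+o(1))f(s)$.*

*(ii) Suppose that $\beta=y_\infty-y\ge0$ satisfies $h\sum_{i\le t}\beta_i-s\beta\ge c_0\sqrt s$. Then $U_t^0(a)=B\,a^\top\vartheta^c$ for all $a$ in a neighbourhood of $x(y)$.*

The $o(1)$ term depends on the past only through the constant $C_0$. Errors therefore do not accumulate when the lemma is used inductively.

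*Proof.* We have $b_i^2=(1+O(\rho))h$. The hypothesis and (4) give
$$S_0=(1+O(\rho))s,\quad S_1=O(\sqrt s),\quad S_2=O(m),\quad Z_0=o(1)\sqrt s,\quad Z_1=o(1).\tag{6}$$

(i) By (6), $|q-sP^2|\le o(1)(sP^2+\vartheta_2^2+1)$ on all of $\mathbb R^2$. Also, $\|\vartheta\|^2=(1+o(1))\big((P+\frac12)^2+\vartheta_2^2\big)$. Minimising over $(P,\vartheta_2)$ gives
$$\bar q=\frac s{4(1+s)}+o(1).$$
On the unit disc, it follows that
$$q<\bar q\ \text{ if }\ |P|\le\frac{1-o(1)}{2\sqrt{1+s}},\qquad q>\bar q\ \text{ if }\ |P|\ge\frac{1+o(1)}{2\sqrt{1+s}}.\tag{7}$$

The functions $\beta\mapsto P(\vartheta(y_\infty-\beta))$ and $\psi$ both vanish at zero. On $[0,3/2]$, their derivatives differ by $O(\rho)$, and $\psi'$ lies between two positive constants. By (7) and the intermediate value theorem, there is a point $\vartheta^c$ on this arc with $q(\vartheta^c)=\bar q$ and $P(\vartheta^c)=(1+o(1))/(2\sqrt{1+s})$. Inverting $\psi$ proves (i).

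(ii) The assumption implies that $\beta=O(s^{-1/2})$. Let $g=\frac12\nabla q(\vartheta^c)$, and write $P=P(\vartheta^c)$. By (6),
$$g_1=S_0P-\rho S_1\vartheta^c_2-Z_0=(1+o(1))sP>0 .$$
Differentiating in the second coordinate gives
$$yg_1-g_2/\rho=(S_1-\beta S_0)P-\rho\vartheta_2^c(S_2-\beta S_1)-(Z_1-\beta Z_0).$$
The first term is at least $(c_0-o(1))\sqrt s\,P\ge c_0/4$. The second is $O(\rho m)=o(1)$, and the third is $o(1)$. Since $y^c>1/2$, we obtain
$$g_2/g_1<\rho y<y^c .$$
Thus $x(y)$ lies in the interior of the cone generated by $g$ and $\vartheta^c$. These are the outward normals of the two convex constraints, both of which are active at $\vartheta^c$. So $\vartheta^c$ maximises $a^\top\vartheta$ over $\Theta_t/B$ for every $a$ near $x(y)$. ∎

**Proof of part (a).** We choose $a_{t+1}$ inductively, and check the hypothesis of Lemma C.1 as we go. Note that $E_t/B$ lies in a ball of radius $O(1)$ about the origin.

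*Rounds with $s<s_*$.* Play a global maximiser. It is optimal for some parameter $B\tilde\vartheta\in(1-\eta)\Theta_t+\eta E_t$, where $\|\tilde\vartheta\|\le1+o(1)$. Comparing its UCB with that of $x(0)$ gives
$$\sqrt{\tilde\vartheta_1^2+\rho\tilde\vartheta_2^2}\ \ge\max_{\vartheta\in\Theta_t/B}\vartheta_1 .$$
The right-hand side is at least $1/2$, and it is at least $\vartheta^c_1$ if $s\ge1$. The action is $\pm x(y_{t+1})$ with $y_{t+1}=\tilde\vartheta_2/\tilde\vartheta_1$. Hence $|y_{t+1}|\le\sqrt3+o(1)$, and $|y_{t+1}|\le y^c+o(1)$ if $s\ge1$. It follows that
$$-o(1)\le\beta_{t+1}\le4,\qquad\text{and}\qquad\beta_{t+1}\ge(1-o(1))f(s)\ \text{ if }s\ge1 .$$

*Rounds with $s\ge s_*$.* We show that there is a local maximiser $x(y_{t+1})$ with $y_{t+1}$ in the interval
$$J=\{y:|y-y^c|\le(ms)^{-1/2}\}.$$
Every $y\in J$ has $y_\infty-y=(1+o(1))f(s)$, so this choice preserves the hypothesis of the lemma.

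By induction and the monotonicity of $f$, we have $h\sum_{i\le t}\beta_i\ge\int_2^sf-o(1)\sqrt s$. By (5), Lemma C.1(ii) applies throughout $J$. On $J$, the derivative of $y\mapsto U_t^\eta(x(y))$ therefore has the sign of
$$(1-\eta)\,\vartheta_1^c\,(y^c-y)+O(\eta).$$
Since $\eta\le1/(m\sqrt s)$, this is positive at the left end of $J$ and negative at the right end. So the maximum over $J$ is attained in the interior of $J$. The UCB is positive there, so by homogeneity the point is a local maximiser on the whole action set.

*Regret.* All but an $o(1)$ fraction of the rounds have $s\ge m$. In these rounds $y_{t+1}=\sqrt3+o(1)$. Since $B\rho=1$,
$$\Delta(a_{t+1})=\frac{LB}2\Big(1-(1+\rho y_{t+1}^2)^{-1/2}\Big)=\Big(\frac34+o(1)\Big)L .$$
Hence $\Delta_{1:T}\ge LT/2$. ∎

**Proof of part (b).** Here $L=h=1$ and $s=t$. The first action is $\pm x(0)$. The set $\Theta_1/B$ is then the part of the unit disc in a vertical strip. By (7), its points have positive first coordinate. So the second action is $x(y^c)$ or $x(-y^c)$. By the symmetry of the instance, we may assume the former.

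Suppose that $t\ge2$ and $\beta_i=(1+o(1))f(i-1)$ for all $i\le t$. Every $y$ between $y_t$ and the new value of $y^c$ satisfies
$$0\le y_\infty-y\le(1+o(1))f(t-1).$$
By (5) and Lemma C.1(ii), the UCB is linear, with gradient $B\vartheta^c$, near the whole arc from $a_t$ to $x(y^c)$.

Take $x(y)\neq x(y^c)$ on this arc. The exterior points that project onto the sub-arc from $x(y)$ to $x(y^c)$ form the region bounded by that sub-arc and the outward normal rays at its ends. The ray from $x(y)$ in the direction $\vartheta^c$ lies outside the ellipse and enters this region. It is parallel to the normal ray at $x(y^c)$, so it never leaves the region.

A projected gradient step of any size therefore moves along the arc towards $x(y^c)$ without passing it. The iterates converge to the only fixed point on the arc, which is $x(y^c)$. This point uniquely maximises $a^\top\vartheta^c$ over the ellipse, so it is a strict local maximiser of the UCB. Lemma C.1(i) closes the induction, and the regret is computed as in part (a). ∎

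### C.2 Proof of Proposition 6.4

(a) Take $\mathcal A_t=[-1,1]^2$, $\theta^*=(2,-1)$ and $B=3$, and always play $x=(1,1)$. Both $\hat\theta_t$ and $V_t^{-1}x$ are multiples of $x$, so $\nabla U^1_t(x)=(u/2)(1,1)$. On the event in (F1), $u\ge1$. So $x$ is always a strict local maximiser, and the regret is $2T$.

(b) Suppose that $u=U^1(x)>0$, and that $v\ne0$ is orthogonal to $\nabla U^1(x)$. Consider the ellipse with boundary $x\cos\varphi+v\sin\varphi$. At $\varphi=0$, the UCB along this boundary has first derivative $0$ and second derivative $Rv^\top Qv/w-u$. If the latter is negative, then $x$ is a strict local maximiser on the ellipse.

Take $\sigma,\alpha,\delta,B$ and $\theta^*$ as in Theorem 6.3. Then $R_t=(1+o(1))B$. By (F2), with probability at least $1-1/T$, we have $\|\sum_{i\le t}a_i\epsilon_i\|_{V_t^{-1}}=o(B)$ for all $t\le T$.

For the first $\lceil T/2\rceil$ rounds, use $x=(1,0)$ and a sufficiently short $v$. For the next $\lfloor T/8\rfloor$ rounds, use $x=(0,\sqrt{8/T})$ and a unit vector $v$. In the second phase, $V$ is diagonal, with $V_{11}\ge T/2$ and $V_{22}\le2$. Hence
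$$w^2\ge4/T,\qquad v^\top Qv\le2/T,\qquad u=(1+o(1))Rw .$$
So $Rv^\top Qv/w\le Rw/2<u$, and $x$ is a strict local maximiser.

Moreover, $\nabla U^1(x)=B(1/2,V_{22}^{-1/2})+o(B)$, which gives $|v_1|\ge\sqrt{2/3}-o(1)$. Both $\pm v$ are available, and $x^\top\theta^*=0$. Each round of the second phase therefore has regret at least $0.4B$. ∎
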